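# Simulating Threshold Policies for Horizon-Free Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simulators that switch between parametric and nonparametric models to evaluate a deterministic policy. If each of $K$ actions contracts the state space by a factor $L<1$, the known return error bound says that a one-step error $\varepsilon$ costs $O(\varepsilon)$ per step at every horizon. That bound requires the simulated and true trajectories to take the same actions. We determine what remains of it when the actions are chosen by thresholding scores of the state. Averaged over the threshold, the error per step is still bounded by a power of $\varepsilon$, independently of the horizon and the dimension. The best possible exponent lies between $e^{-\rho}/(42(1+\rho))$ and $e^{-\rho}$, where $\rho=\ln K/\ln(1/L)$, and the limit $e^{-\rho}$ applies to every estimator. Greedy model selection satisfies our guarantee, whereas planning to minimize the known bound can violate it.

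## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a policy from transitions collected under another policy. Model-based methods do this by simulation. Gottesman et al. (2019) proposed a mixture-of-experts (MoE) simulator which chooses, at each step, between a parametric model and the nearest observed transition. Their planner makes these choices by minimizing a bound on the return error. For contracting dynamics the bound promises an error per step of order $\varepsilon/(1-L)$, however long the simulation runs.

The proof of that bound applies one action sequence to both the true and the simulated trajectory. The simulator, however, obtains its actions by evaluating the policy at the simulated state. A deterministic policy with finitely many actions has decision boundaries, and a small state error near a boundary changes the action. The two trajectories may then settle into different regimes and never meet again. Contraction does not prevent this, and feedback can keep drawing the state back toward a boundary. We therefore ask whether a horizon-free guarantee survives for most positions of the boundary, and at what rate.

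We show that it does, at a polynomial rate, and we locate the optimal exponent $\alpha^*$:

$$
\frac{e^{-\rho}}{42(1+\rho)}\;\le\;\alpha^*\;\le\;e^{-\rho},\qquad \rho=\frac{\ln K}{\ln(1/L)}. \tag{1}
$$

Thus $\ln(1/\alpha^*)=\rho+O(\ln\rho)$ for large $\rho$. The horizon plays no role, but the model accuracy needed for a small value error is doubly exponential in the contraction time $1/(1-L)$. With two actions and $L=0.9$, the known bound has exponent $1$, while under feedback no estimator can guarantee an exponent above about $1/720$.

## 2 Background and Notation

The state space is any metric space $(\mathcal X,\Delta)$ of diameter at most $1$, and the actions are $0,\dots,K-1$ with $K\ge2$. The dynamics are deterministic: $x_{t+1}=f(x_t,a_t)$ and $r_t=f_r(x_t,a_t)\in[0,1]$. For every action, $f(\cdot,a)$ is $L$-Lipschitz with $0<L<1$, and $f_r(\cdot,a)$ is $L_r$-Lipschitz. We write $\ell=\ln(1/L)$, so that $\rho=(\ln K)/\ell$.

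A *threshold policy* has the form

$$
\pi_\theta(x)=\Pi\big(\mathbf 1[\phi_1(x)\le\theta],\dots,\mathbf 1[\phi_M(x)\le\theta]\big),\qquad \theta\in[0,1),
$$

where the scores $\phi_i:\mathcal X\to\mathbb R$ are $1$-Lipschitz and $\Pi$ is any map from $\{0,1\}^M$ to actions. The normalizations affect only constants. One example is treating a patient when a risk score exceeds $\theta$. Another is the greedy policy $\arg\max_a(Q(x,a)-a\theta)$ for a Lipschitz $Q$ and a price $\theta$ per dose, with ties resolved toward the smaller dose. Its scores are $(Q(x,b)-Q(x,a))/(b-a)$ for $a<b$.

The return from $x_0$ is $g_T=\sum_{t=0}^T\gamma^tr_t$, with $0<\gamma\le1$. The error per step of an estimate $\hat g_T$ is

$$
\mathrm{err}(\theta)=|g_T-\hat g_T|\Big/\sum_{t=0}^T\gamma^t .
$$

The nonparametric model returns the outcome of the nearest observed transition with the requested action. We write $\mathrm{rad}$ for the supremum, over states and actions, of the distance to the start of that transition.

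Suppose a simulation has transition errors $\varepsilon(t)$ and reward errors $\varepsilon_r(t)$, and takes the same actions as the true trajectory. Theorem 1 of Gottesman et al. then gives

$$
|g_T-\hat g_T|\le\sum_{t=0}^T\gamma^t\Big(L_r\sum_{\tau<t}L^{t-1-\tau}\varepsilon(\tau)+\varepsilon_r(t)\Big). \tag{2}
$$

Finally, let $\alpha^*$ be the supremum of the exponents $\alpha'$ for which some estimator guarantees $\int_0^1\mathrm{err}(\theta)\,d\theta\le C\,\mathrm{rad}^{\alpha'}$ on all such problems. The constant may depend only on $K,L,M,L_r$ and $\alpha'$. The estimator sees the data, a parametric model, the policy, $x_0$, $T$ and $\gamma$.

## 3 Related Work

Lipschitz error bounds for simulation and OPE avoid decision boundaries by assumption. They use a fixed action sequence (Asadi et al., 2018), a Lipschitz policy (Fonteneau et al., 2013), or a Lipschitz value function (Tang et al., 2020). Action-gap analyses assume that states near a boundary are rare (Farahmand, 2011). Block et al. (2023) control boundary crossings in piecewise affine systems through noise added at every step. In our setting the only randomness is one number, drawn once for the whole trajectory.

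The closed-loop map is a *piecewise contraction*. Nogueira et al. (2014) proved that such maps of an interval are asymptotically periodic for almost every choice of breakpoints. Gaivão (2022) showed that the exceptional parameters have Hausdorff dimension zero for piecewise affine families on an interval. Gaivão and Pires (2024) and Jain and Liverani (2024) obtained generic periodicity results in higher dimensions. These theorems concern the limiting behavior of a map or family. OPE requires a bound at a given accuracy that holds for all environments at once. The only such bound we know of comes from counting action sequences, and it is vacuous unless $L<1/K$ (Section 4.2).

Our proofs borrow two ideas from communication theory. The averaging of entropy over windows comes from priority encoding transmission (Albanese et al., 1996) and the sliding-window inequality of Jiang et al. (2014). Those arguments need every window of a given length to decode a given message. Here only an irregular set of windows does, and Lemma 2 is designed for that situation. The schedule in our lower bound is adapted from periodic video broadcasting, where the achievable ratio of length to delay is exponential in the bandwidth (Juhn and Tseng, 1997; Hu, 2001; Engebretsen and Sudan, 2006).

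## 4 Method

We first describe the simulators covered by our guarantee. We then bound how closely the true trajectory approaches a decision boundary, and deduce a bound on the return error.

### 4.1 Controlling the one-step error

A simulation starts at $\hat x_0=x_0$ and uses the actions $\hat a_t=\pi_\theta(\hat x_t)$. We call it *$(\varepsilon,\varepsilon_r)$-accurate* if, at every step,

$$
\Delta\big(\hat x_{t+1},f(\hat x_t,\hat a_t)\big)\le\varepsilon,\qquad |\hat r_t-f_r(\hat x_t,\hat a_t)|\le\varepsilon_r .
$$

Only the selected model has to be accurate, and only where it is used. The selection may depend on time, history, $\theta$, $T$ and $\gamma$.

The nonparametric model is $(L\,\mathrm{rad},L_r\,\mathrm{rad})$-accurate. Greedy selection by the sum of the true transition and reward errors therefore keeps both errors at most $(L+L_r)\,\mathrm{rad}$.

Any other rule, including a planner with estimated errors, can be *guarded*: allow the parametric model only when its predicted state and reward are both within $\mathrm{rad}$ of the nonparametric predictions. By the triangle inequality, a guarded simulation is $((1+L)\,\mathrm{rad},(1+L_r)\,\mathrm{rad})$-accurate.

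### 4.2 Bounding the margin

The *margin* of the true trajectory under $\pi_\theta$ is

$$
\mu(\theta)=\inf_{t\ge0}\min_i|\phi_i(x_t)-\theta| .
$$

The last $k$ actions determine the state to within $L^k$. A union bound over these actions shows that $\{\theta:\mu(\theta)\le L^k\}$ has measure $O(MK^kL^k)$. This gives the exponent $1-\rho$, which is positive only for $L<1/K$. The next lemma covers every contraction factor.

**Lemma 1.** *Let $\alpha=e^{-\rho}/(42(1+\rho))$. There is a constant $C$, depending only on $K$, $L$ and $M$, such that for every environment, threshold policy family, initial state and $\varepsilon>0$,*

$$
\mathrm{Leb}\{\theta\in[0,1):\mu(\theta)\le\varepsilon\}\le C\varepsilon^{\alpha}.
$$

*Proof.* See Appendices A and B.

The following heuristic explains the factor $e^{-\rho}$. If a score is within $L^u$ of $\theta$, then the last $u$ actions reveal $\theta$ to that precision. A trajectory that stays near the boundary must therefore rewrite the digits of $\theta$ at scale $L^u$ into its actions once every $u$ steps. Doing so at all scales from $L^j$ to $L^k$ takes about $\ell\ln(k/j)$ nats per step. An action carries at most $\ln K$ nats, which suggests $j/k\ge e^{-\rho}$. The proof must also handle trajectories that leave the boundary for stretches of arbitrary length.

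### 4.3 Bounding the return error

**Theorem 1.** *For every $x_0$ and $\varepsilon>0$, there is a set of thresholds of measure at most $C'\varepsilon^\alpha$ outside which every $(\varepsilon,\varepsilon_r)$-accurate simulation takes the true action at every step. Here $C'$ depends only on $K$, $L$ and $M$. Consequently, such simulations satisfy*

$$
\int_0^1\sup_{T,\gamma}\mathrm{err}(\theta)\,d\theta\;\le\;C'\varepsilon^\alpha+\frac{L_r\varepsilon}{1-L}+\varepsilon_r . \tag{3}
$$

*The same bound holds for the error in the expected return under any distribution of $x_0$.*

*Proof.* Let $\delta=\varepsilon/(1-L)$ and suppose $\mu(\theta)>\delta$. If $\Delta(x_t,\hat x_t)\le\delta$, each score lies on the same side of $\theta$ at both states. Hence $\hat a_t=a_t$ and $\Delta(x_{t+1},\hat x_{t+1})\le L\delta+\varepsilon=\delta$. By induction this holds at all times, so $\mathrm{err}(\theta)\le L_r\delta+\varepsilon_r$.

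For the remaining thresholds, $\mathrm{err}(\theta)\le1+\varepsilon_r$. Thus, for all $T$ and $\gamma$,

$$
\mathrm{err}(\theta)\le\mathbf 1[\mu(\theta)\le\delta]+L_r\delta+\varepsilon_r .
$$

The right side is jointly measurable in $(x_0,\theta)$. Integrating it and applying Lemma 1 proves the claims, with (3) read as an upper integral if necessary. ∎

In particular, the greedy and guarded simulators of Section 4.1 have average error $O(\mathrm{rad}^\alpha)$ uniformly in the horizon. This is the left inequality in (1).

### 4.4 Optimality of the exponent

The exponent cannot be raised above $e^{-\rho}$, even if both experts are accurate everywhere and the reward function is known.

**Theorem 2.** *Fix $K\ge2$, $0<L<1$ and $\alpha'>e^{-\rho}$. For every sufficiently small $\varepsilon$ there are two environments on a convex subset of a Euclidean space of dimension at most $\lceil2\rho\rceil+1$, with the following properties.*

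1. *They share an initial state, a reward function, and a threshold policy family with $M=K-1$.*
2. *They agree on a finite data set with $\mathrm{rad}\le\varepsilon$, and one affine parametric model is within $\varepsilon$ of both transition functions everywhere.*
3. *For $\gamma=1$ and any $T\ge\ln^2(1/\varepsilon)$, every estimator has $\int_0^1\mathrm{err}(\theta)\,d\theta\ge\varepsilon^{\alpha'}$ in at least one of them. For randomized estimators this holds in expectation.*

The proof is in Appendix C. It gives the right inequality in (1).

## 5 Demonstration in a Synthetic Domain

We show that an unguarded planner need not satisfy any horizon-free guarantee, even when it knows the true model errors.

Let $\mathcal X=[0,1]$, $K=2$, $f(x,a)=(x+a)/2$, $f_r(x,a)=x$, $x_0=0$ and $\gamma=1$. The policy is $\pi_\theta(x)=\mathbf 1[x>\theta]$, for any $\theta\in[1/4,3/4]$. The true trajectory stays at $0$, so $g_T=0$ and the margin is at least $1/4$. The data contain both actions at each of the states $1/n,2/n,\dots,1$, where $n\ge4$. The parametric model has exact rewards but always predicts the next state $1$.

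**Greedy selection.** The greedy simulator always uses the data. It moves to $1/(2n)$ and stays there, with an error of $1/n$ per step.

**Planning.** Until the parametric model is first used, each step adds at least $1/(2n)$ to the right side of (2) through its reward error. Afterwards the simulation stays at state $1$, where both models are exact. Using the parametric model immediately makes the whole bound at most $2$. Every minimizer of (2) therefore takes at most $4n$ nonparametric steps before switching. It reports $\hat g_T\ge T-4n$, together with a nominal error bound of at most $2$.

The planner crosses the decision boundary because the models are more accurate on the other side, and (2) charges nothing for the resulting change of actions. The effect disappears as $n\to\infty$ with $T$ fixed, so a fixed-horizon consistency result does not detect it. The guard forbids the crossing.

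## 6 Discussion

For contracting dynamics, an accurate simulator follows a threshold policy forever, except on a polynomially small set of thresholds. The optimal exponent is $K^{-1/\ln(1/L)}$ up to a factor $42(1+\rho)$. We have not closed this factor. Its dependence on $\rho$ comes from short excursions away from the boundary in Lemma 2. We have also not estimated the constant $C$.

Both main assumptions are needed for a uniform guarantee. Appendix C exhibits individual thresholds with constant error for arbitrarily small $\varepsilon$, so some thresholds must be excluded. At $L=1$, the maps $x\mapsto x$ and $x\mapsto\min(x+\varepsilon,1)$ on $[0,1]$ already have different long-run behavior with a single action.

The hard instances depend on $\varepsilon$, and their dimension grows with $\rho$. Finding the optimal exponent in a fixed low dimension is a natural next question.

## Appendix A: An Entropy Inequality

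In this appendix $H$ is a monotone submodular function on sets of variables, with $H(\emptyset)=0$ and $H(A\mid B)=H(A\cup B)-H(B)$. Shannon entropy is such a function, and so is any finite limit of rescaled Shannon entropies. The chain rule holds, and conditioning does not increase $H$. Intervals are intervals of integers, and $X_V=\{X_s:s\in V\}$.

**Lemma 2.** *Let $X_1,\dots,X_N,Z_0,\dots,Z_N$ be variables and let $c_1,\dots,c_N$ be integers. Suppose that:*

- **(E1)** *$H(X_s)\le\rho$ for all $s$, and $H(Z_0)=0$. For $u\ge1$, $H(Z_{u-1}\mid Z_u)=0$ and $d_u:=H(Z_u\mid Z_{u-1})\le1$.*
- **(E2)** *$H(Z_N)\ge N-1$ and $H(Z_N\mid X_{[1,N]})=0$.*
- **(E3)** *If $1\le u<s$ and $c_s\ge u$, then $H(Z_u\mid X_{[s-u,s]})=0$.*
- **(E4)** *If $1\le u<s$ and $c_s<u$, then $H(X_s\mid X_{[s-u,s-1]},Z_u)=0$.*

*Then $N\le42(1+\rho)e^\rho-10$.*

*Proof.* For an interval $V\subseteq[1,N]$, define

$$
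D_{w,u}(V)=\sum_{s\in V}H\big(X_s\mid X_{V\cap[s-w,s-1]},Z_u\big),
$$

$$
S_{w,u}(V)=\sum_{s\in\mathbb Z}H\big(X_{V\cap[s-w+1,s]}\mid Z_u\big).
$$

Applying the chain rule in each window gives $S_{w,u}=\sum_{v=0}^{w-1}D_{v,u}$. The quantity $D_{w,u}$ is nonincreasing in both indices. Hence $S_{w,u}/w$ is nonincreasing in $w$, and

$$
H(X_V\mid Z_u)\le D_{w,u}(V)\le S_{w,u}(V)/w. \tag{4}
$$

Set $h_0=\rho$ and $w_0=1$. For $u=1,2,\dots$, as long as $u\le N$ and $h_{u-1}>1/2$, put

$$
w_u=u+\Big\lceil\frac{u}{h_{u-1}}\Big\rceil+2,\qquad h_u=h_{u-1}-\frac{\min(1,h_{u-1})\,d_u}{w_u}.
$$

The $h_u$ are positive and nonincreasing, so $w_u\ge w_{u-1}+1$. We claim that

$$
S_{w_u,u}(V)\le w_u\,(h_u|V|+u)\quad\text{for every interval }V. \tag{5}
$$

**Setting up the induction.** For $u=0$, (5) follows from (E1). For the step from $u-1$ to $u$, write

$$
h=h_{u-1},\qquad q=\lceil u/h\rceil,\qquad w=w_u-1=u+q+1,\qquad \kappa=\min(1,h)\,d_u .
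$$

Since $w\ge w_{u-1}$, the induction hypothesis and (4) give, for every interval $W$,

$$
D_{w,u-1}(W)\le S_{w,u-1}(W)/w\le h|W|+u-1. \tag{6}
$$

Fix $V$, and let $V'$ be $V$ without its first $u$ elements (empty if $|V|\le u$). A *gap* is a maximal run of indices $s\in V'$ with $c_s<u$. Call a gap *long* if its length exceeds $q$. Suppose there are $m$ long gaps, and write their total length as $mq+\Lambda$.

**Windows that determine $Z_u$.** Call $s\in V'$ *good* if some $s'\in V'\cap[s-q,s]$ has $c_{s'}\ge u$. An index of $V'$ that is not good is among the first $q$ elements of $V'$, or lies beyond the first $q$ elements of a long gap. So at least $|V|-w-\Lambda$ indices are good.

For a good $s$, the window $V\cap[s-w+1,s]$ contains $[s'-u,s']$. By (E3), conditioning on $Z_u$ instead of $Z_{u-1}$ lowers the entropy of this window by exactly $d_u\ge\kappa$. It raises the entropy of no window. With (6), this gives

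$$
S_{w,u}(V)\le w(h|V|+u-1)-\kappa(|V|-w-\Lambda). \tag{7}
$$

**Gaps that carry no new entropy.** By (E4), the terms of $D_{w,u}(V)$ indexed by gaps vanish. Deleting the long gaps from $V$ leaves at most $m+1$ intervals. The terms indexed by one such interval $W$ sum to at most $D_{w,u-1}(W)$, because dropping conditioning can only increase them. Using (6) and $hq\ge u$, we obtain

$$
\begin{aligned}
D_{w,u}(V)&\le h(|V|-mq-\Lambda)+(m+1)(u-1)\\
&\le h|V|+u-1-h\Lambda .
\end{aligned} \tag{8}
$$

Now add (7) and (8). Since $\kappa\le h$, the terms in $\Lambda$ have a nonpositive sum. Since $\kappa\le1$,

$$
S_{w+1,u}(V)\le(w+1)(h|V|+u-1)-\kappa|V|+\kappa w\le(w+1)(h_u|V|+u).
$$

This proves (5).

**Solving the recursion.** Let $U$ be the last index for which $h_U$ is defined. Either $U=N$ or $h_U\le1/2$. In the second case, (E1), (E2), (4) and (5) give

$$
N-1\le H(X_{[1,N]})\le H(Z_U)+H(X_{[1,N]}\mid Z_U)\le2U+N/2 .
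$$

In both cases $N\le4U+2$. If $U=0$ we are done, so assume $U\ge1$.

Let $\omega(h)=(1+1/h)/\min(1,h)$, a decreasing function. From $w_u\le(u+3)(1+1/h_{u-1})$ we get

$$
\int_{h_u}^{h_{u-1}}\omega\;\ge\;(h_{u-1}-h_u)\,\omega(h_{u-1})\;\ge\;\frac{d_u}{u+3}.
$$

By (E1) and (E2), the numbers $1-d_u$ are nonnegative and sum to at most $1$. Summing over $1\le u<U$ and using $h_{U-1}>1/2$ gives

$$
\ln\frac{U+3}{4}-\frac14\;\le\;\sum_{u=1}^{U-1}\frac{d_u}{u+3}\;\le\;\int_{1/2}^{\rho}\omega .
$$

The last integral equals $\rho+\ln(2\rho)$ for $\rho\ge1$, and is at most $\rho+\ln2$ for $1/2<\rho<1$. Hence $U+3\le8e^{1/4}(1+\rho)e^\rho$. The lemma follows from $N\le4(U+3)-10$ and $32e^{1/4}<42$. ∎

## Appendix B: Proof of Lemma 1

Let $N=\lfloor42(1+\rho)e^\rho\rfloor$. We show that there is $j_0=j_0(K,L,M)$ such that every problem satisfies

$$
\mathrm{Leb}\{\theta:\mu(\theta)<L^{Nj}\}\le L^j\quad\text{for all integers }j\ge j_0. \tag{9}
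$$

This suffices. For small $\varepsilon$, choosing $j$ with $L^{N(j+1)}\le\varepsilon<L^{Nj}$ gives the bound $L^{-1}\varepsilon^{1/N}\le L^{-1}\varepsilon^\alpha$. Larger $\varepsilon$ are covered by increasing $C$.

Suppose (9) fails for arbitrarily large $j$, with a possibly different problem for each $j$. We construct variables that contradict Lemma 2.

**Reconstructing states.** For negative times $\tau$, set $x_\tau=x_0$ and $a_\tau=*$, where $*$ is a dummy action with $f(\cdot,*)\equiv x_0$. Let $y_{\tau,u}$ be the state obtained by applying $a_{\tau-uj},\dots,a_{\tau-1}$ to $x_0$. Contraction and the diameter bound give

$$
\Delta(x_\tau,y_{\tau,u})\le L^{uj}. \tag{10}
$$

**Defining the variables.** Let $\mathcal P_u$ be the dyadic partition of $[0,1)$ whose intervals have length in $(L^{uj}/2,L^{uj}]$. These partitions are nested, and $\mathcal P_0$ is trivial. The set in (9) meets more than $L^{-(N-1)j}$ intervals of $\mathcal P_N$. From each of them choose one threshold $\theta$ in that set, together with a time $t$ at which $\min_i|\phi_i(x_t)-\theta|<L^{Nj}$.

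Split the $Nj$ times preceding $t$ into $N$ consecutive blocks of length $j$, and let $X_s$ be the action sequence in block $s$. Let $c_s$ be the largest $u\in[1,N]$ for which block $s$ contains a time $\tau\ge0$ with

$$
\min_i|\phi_i(x_\tau)-\theta|\le2L^{uj},
$$

and let $c_s=0$ if there is none.

The *type* $(\min(t,Nj),c_1,\dots,c_N)$ takes at most $(Nj+1)(N+1)^N$ values. Draw $\theta$ uniformly from the chosen thresholds of the most common type. The $c_s$ and the positions of the dummy actions are now deterministic. Let $Z_u$ be the interval of $\mathcal P_u$ containing $\theta$.

**Checking the hypotheses.** Write $H_j$ for Shannon entropy in nats under this distribution. Implied constants below depend only on $K,L,M$.

For (E1), counting values gives $H_j(X_s)\le j\ln K=\rho j\ell$ and $H_j(Z_u\mid Z_{u-1})\le j\ell+\ln2$. Also $Z_0$ is constant and $Z_u$ determines $Z_{u-1}$.

For (E2), the chosen thresholds have distinct values of $Z_N$, so $H_j(Z_N)\ge(N-1)j\ell-O(\ln j)$. By (10), $\theta$ lies within $2L^{Nj}$ of one of the $M$ numbers $\phi_i(y_{t,N})$, which are functions of $X_{[1,N]}$. Hence $H_j(Z_N\mid X_{[1,N]})=O(1)$.

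For (E3), suppose $u<s$ and $c_s\ge u$. Then $\theta$ lies within $3L^{uj}$ of one of the $Mj$ numbers $\phi_i(y_{\tau,u})$ with $\tau$ in block $s$. These numbers are functions of $X_{[s-u,s]}$, and each leaves at most $13$ possibilities for $Z_u$. Hence $H_j(Z_u\mid X_{[s-u,s]})\le\ln(13Mj)$.

For (E4), suppose $u<s$ and $c_s<u$. At every time $\tau\ge0$ in block $s$, every score is more than $2L^{uj}$ from $\theta$. Replacing $x_\tau$ by $y_{\tau,u}$, and $\theta$ by the left endpoint of $Z_u$, therefore changes no comparison. So the actions in block $s$ can be computed one after another from $X_{[s-u,s-1]}$ and $Z_u$.

**Passing to the limit.** There are finitely many joint entropies, and each is $O(j)$. Along a subsequence, $(c_s)$ is constant and all values of $H_j/(j\ell)$ converge. The limit satisfies (E1)–(E4). Lemma 2 then gives $N\le42(1+\rho)e^\rho-10$, contradicting the choice of $N$. ∎

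## Appendix C: Proof of Theorem 2

We construct a policy that reads the digits of its own threshold and then commits to a reward determined by the last digit read. Throughout, $j$ is a large integer and asymptotics refer to $j\to\infty$ with $K$ and $L$ fixed.

### C.1 Storing actions in the state

Let $d=\lceil\ln(2K)/\ell\rceil\le\lceil2\rho\rceil$, so that $L^d\le1/(2K)$. Let $P$ cyclically permute the coordinates of $\mathbb R^d$, and set

$$
F_a(y)=LPy+\sigma a\,e_1,\qquad\sigma=\frac{1-L}{4(K-1)} .
$$

These maps are $L$-Lipschitz and preserve the closed ball $Y$ of radius $1/4$ about the origin.

Consider two action sequences applied from the origin, each padded on the left with zeros. Suppose their longest common suffix has length $m$. Comparing the coordinate in direction $P^me_1$ of the resulting states $y,y'$ gives

$$
\|y-y'\|\ge\sigma L^m\Big(1-\frac{(K-1)L^d}{1-L^d}\Big)\ge\frac{\sigma L^m}{2}. \tag{11}
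$$

### C.2 Scheduling the digits

Put $\lambda=\sigma L^j/4$. For $\theta\in[0,\lambda)$, let $\beta_i=\lfloor K^i\theta/\lambda\rfloor\bmod K$ be the $i$th base-$K$ digit of $\theta/\lambda$. We specify an *intended* action sequence for each such $\theta$.

Let $b=\lceil j^{1/4}\rceil$. The sequence consists of frames $0,1,2,\dots$, each made of $b$ consecutive rows of $b$ actions. The first row is all ones, and every other row begins with $0$. The rest of the second row holds a binary *label*. The remaining $B=(b-1)(b-2)$ positions are *slots*.

Set $n_0=0$ and, for $c=1,\dots,B$,

$$
p_c=\Big\lfloor\frac{j+\rho n_{c-1}}{b^2}\Big\rfloor,\qquad n_c=n_{c-1}+p_c .
$$

Write $n=n_B$. Each ratio $(j+\rho n_c)/(j+\rho n_{c-1})$ lies between $1+\rho/b^2-\rho/j$ and $1+\rho/b^2$. Since $B/b^2\to1$ and $B/j\to0$,

$$
j+\rho n=(e^\rho+o(1))\,j . \tag{12}
$$

For large $j$ we have $2b^2\le j$ and $n+2<2^{b-1}$. Fill the frames as follows.

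- Each frame $v\le n$ has label $v$. For $n_{c-1}<i\le n_c$, the digit $\beta_i$ occupies slot $c$ of the frames $i,\ i+p_c,\ i+2p_c,\dots$ that do not exceed $n$. Digits sharing a slot have distinct residues modulo $p_c$, so they never collide. Unused slots contain $0$.
- Let $\chi=\beta_n\bmod2$. Every later frame has label $n+1+\chi$, and all its slots contain $\chi$.

Frame $0$ does not depend on $\theta$. Let $y_0$ be the state it produces from the origin. The episode starts at $y_0$, with frame $1$. We use two properties of these sequences.

**(P1)** *At any time in the episode, the last $j$ actions determine the position in the current frame and its label.*

Any $b$ consecutive ones include the start of a row, which must be a first row. So the pattern $1^b0$ occurs only as a first row followed by the start of the second. The last $j\ge2b^2$ actions contain the whole previous frame, and this pattern locates it. The previous frame determines the current label. For frame $n+1$ this holds because frame $n$ contains $\beta_n$.

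**(P2)** *When digit $i$ is due, each digit $i'<i$ has been written within the last $j+\rho(i'-1)$ actions.*

Digit $i'$ first appeared in an earlier frame. If its slot is $c$, it recurs every $p_cb^2\le j+\rho n_{c-1}\le j+\rho(i'-1)$ steps.

### C.3 Constructing the scores

We prescribe values $\psi_1(y),\dots,\psi_{K-1}(y)\in[0,\lambda]$ at each state $y$ visited by an intended sequence during the episode.

If no digit is due, the intended action is $0$ or $1$ and is determined by the label and position. To obtain action $0$, set every $\psi_a(y)=\lambda$. To obtain action $1$, set $\psi_1(y)=0$ and the others to $\lambda$. If digit $i$ is due, set

$$
\psi_a(y)=\lambda\Big(\sum_{i'<i}\beta_{i'}K^{-i'}+aK^{-i}\Big).
$$

In every case the intended action equals $\#\{a:\psi_a(y)\le\theta\}$.

Compare two prescriptions, possibly for different thresholds and times, whose histories have a longest common suffix of length $m\le\infty$. We claim that the prescribed values of each $\psi_a$ differ by at most $\sigma L^m/4$.

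For $m<j$ this holds because both values lie in $[0,\lambda]$. For $m\ge j$, the labels and positions agree by (P1). The values can then differ only if the same digit $i$ is due in both and some earlier digit differs. Let $i'<i$ be the first such digit. Its latest copy is at the same lag in both histories, so (P2) gives $m<j+\rho(i'-1)$. Since $K^{-1}=L^\rho$, the values differ by at most

$$
\lambda K^{-(i'-1)}=\tfrac{\sigma}{4}L^{j+\rho(i'-1)}\le\tfrac{\sigma}{4}L^m .
$$

This proves the claim. By (11), each $\psi_a$ is well defined and $\frac12$-Lipschitz on the prescribed states. Extend it to $Y$ with the same constant by the formula of McShane (1934), $y\mapsto\inf_{y'}\big(\psi_a(y')+\frac12\|y-y'\|\big)$, where $y'$ ranges over the prescribed states.

### C.4 Constructing the two environments

Let $\mathcal X=Y\times[0,1/2]$ with the Euclidean metric, and set $\eta=\lambda K^{-n}$ and $\zeta=2\eta(1+1/L)$. Define

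$$
f^{(0)}((y,z),a)=(F_a(y),\,0),\qquad f^{(1)}((y,z),a)=\big(F_a(y),\,L\max(\zeta-z,0)\big).
$$

For large $j$ both are $L$-Lipschitz maps of $\mathcal X$ into itself. The initial state is $(y_0,2\eta)$ and the reward is $\min(a,1)$. The scores are the $1$-Lipschitz functions $\phi_a(y,z)=\psi_a(y)-z/2$, and $\pi_\theta(x)=\#\{a:\phi_a(x)\le\theta\}$.

The two environments agree wherever $z\ge\zeta$. As data, take every action at every point of a finite $\zeta$-net of that region, so that $\mathrm{rad}\le2\zeta$. As the parametric model take $f^{(0)}$, which is affine and within $\zeta$ of both environments.

Given a small $\varepsilon$, choose the least sufficiently large $j$ with $2\zeta\le\varepsilon$. Properties 1 and 2 then hold. By (12), $\ln(1/\zeta)=(e^\rho+o(1))j\ell$, and minimality of $j$ gives the same expression for $\ln(1/\varepsilon)$. Therefore

$$
\lambda=\varepsilon^{\,e^{-\rho}+o(1)} . \tag{13}
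$$

Let $J$ be the set of $\theta\in[0,\lambda)$ with $\beta_n\le K-2$. It has measure at least $\lambda/2$. For $\theta\in J$, the number $\theta+\eta$ also lies in $[0,\lambda)$, and its $n$th digit is $\beta_n+1$.

Fix $\theta\in J$. In environment $1$, $z$ stays at $2\eta$, so $\pi_\theta$ produces the sequence intended for $\theta+\eta$. In environment $0$, the first action is the one shared by all intended sequences, and $z=0$ afterwards. There $\pi_\theta$ produces the sequence intended for $\theta$. The two sequences have opposite values of $\chi$.

The first $n$ frames last $O(j^{3/2})$ steps, whereas $T\ge\ln^2(1/\varepsilon)=\Omega(j^2)$. Slots make up a fraction $1-o(1)$ of every frame. Each sequence thus has average reward $\chi+o(1)$, uniformly in $\theta$ and $T$, and for large $j$ the two averages differ by at least $1/2$.

An estimator receives the same input in both environments. Its two errors, or expected errors, therefore sum to at least $1/2$ for every $\theta\in J$. In one of the environments its integrated error is at least $\lambda/8$. By (13), this exceeds $\varepsilon^{\alpha'}$ for all sufficiently small $\varepsilon$. ∎
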